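# Inscribed Balls and the Estimation of Densities That Are Not Bounded Below

Claude

*Autonomous unpublished manuscript*

Chentsov ⁽¹⁾ bounded from below the error of any estimate of a density $q\in\Pi$ by means of $r_n(\Pi)$, the radius of the largest $n$-dimensional ball inscribed in $\Pi$. His theorem concerns the $L_2$ norm with a weight $r(x)$ and requires $q(x)r(x)\ge a>0$. He noted that on the whole line such conditions exclude too much. We ask what an inscribed ball implies by itself, when all that is known is that its elements are probability densities.

We find, up to absolute constants, the minimax error on every finite-dimensional ball of densities, in every norm and for every number $N$ of observations. It is attained either by the centre $p$ of the ball or by the projection estimate with weight $1/p$. From this we derive lower bounds that need no conditions on the densities. For example, in a Hilbert norm the minimax error on any set $\Pi$ is at least $c\,r_n(\Pi)$ with $n=\lceil\sqrt N\rceil$. We then find all powers of $N$ that can be the order of the $L_2$-error on a uniformly bounded set of densities on the line whose widths and inscribed radii are of order $n^{-\beta}$, $\beta>1/2$.

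The method of widths was developed further in ⁽²⁾. The entropy descriptions of the $L_2$-error for general convex sets ⁽³˒⁴⁾ use pointwise bounds on densities, while the sharp results on the whole space in ⁽⁵˒⁶⁾ concern particular smoothness classes. The Gaussian mean $\ell$ defined below is familiar from the Hájek–Le Cam theory (see ⁽⁷⁾), where the family is fixed and $N\to\infty$. In an arbitrary norm, such a mean bounds from below the error for an unrestricted Gaussian shift ⁽⁸⁾, and it is attained under second-moment assumptions by nonlinear estimates ⁽⁹⁾. The new point is that positivity alone makes it the correct order on a ball of densities, uniformly in $n$ and $N$, and for a linear estimate.

Let $\mu$ be a σ-finite measure, and let $\|\cdot\|$ be any norm on a linear space of functions containing the densities under consideration. Put

$$R_N(\Pi)=\inf_{\pi^*}\sup_{q\in\Pi}M_q\|\pi^*-q\|,$$

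where $\pi^*$ is built from independent observations $\xi^{(1)},\dots,\xi^{(N)}$ with density $q$, and $M$ denotes expectation. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

Let $E_n$ be an $n$-dimensional subspace. We call

$$B=\{p+f:\ f\in E_n,\ \|f\|\le\rho\}\tag{1}$$

a *ball of densities* if all its elements are probability densities. Then $\int f\,d\mu=0$ and $|f|\le p\|f\|/\rho$ for $f\in E_n$. We may therefore choose a basis $\varphi_1,\dots,\varphi_n$ of $E_n$ that is orthonormal with weight $1/p$ on $\{p>0\}$. For $t\in\mathbb R^n$ write $\|t\|=\|\sum t_k\varphi_k\|$, and let $|t|$ be the Euclidean length. With $g$ a standard Gaussian vector, put

$$\ell=M\|g\|.$$

The vector $\alpha(x)=(\varphi_k(x)/p(x))_{k\le n}$ satisfies, outside one $p$-null set,

$$M_p\alpha=0,\qquad M_p\alpha\alpha^{T}=I,\qquad |\langle t,\alpha(x)\rangle|\le\|t\|/\rho\quad\text{for all }t.\tag{2}$$

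The elements of $B$ are $q_\theta=p\,(1+\langle\theta,\alpha\rangle)$, $\|\theta\|\le\rho$. The projection estimate of ⁽¹⁾, for the weight $1/p$ and the span of $p$ and $E_n$, is

$$\pi^*_{nN}=p+\sum_{k=1}^n\theta_k^*\varphi_k,\qquad \theta^*=\frac1N\sum_{i=1}^N\alpha(\xi^{(i)}).\tag{3}$$

It is unbiased on $B$.

**Theorem 1a.** *For every ball of densities (1) and every density $q\le Ap$,*

$$M_q\|\pi^*_{nN}-M_q\pi^*_{nN}\|\le C\left(\ell\sqrt{\frac AN}+\frac{\ell^2}{N\rho}\right).$$

**Theorem 1b.** *For every ball of densities (1) and every estimate $\pi^*$,*

$$\sup_{q\in B}P_q\left\{\|\pi^*-q\|\ge c\min\left(\rho,\ell/\sqrt N\right)\right\}\ge\frac14 .$$

Since $q\le2p$ on $B$, these theorems give

$$R_N(B)\asymp\min\left(\rho,\ \ell/\sqrt N\right)\tag{4}$$

with absolute constants. One uses (3) if $\ell/\sqrt N\le\rho$, and the centre otherwise. In $L_2$ with a weight satisfying $pr\ge a$ we have $\|t\|\ge\sqrt a\,|t|$. Hence $\ell\ge c\sqrt{an}$, which is Chentsov's case.

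*Proof of Theorem 1a.* For a metric $d$ on a set $T$, put

$$\gamma_m(T,d)=\inf\sup_{t\in T}\sum_{j\ge0}2^{j/m}\operatorname{diam}_d\mathcal A_j(t).$$

The infimum is over increasing sequences of partitions with $\#\mathcal A_0=1$ and $\#\mathcal A_j\le2^{2^j}$, and $\mathcal A_j(t)$ is the cell containing $t$. We use three known facts.

1. If a centred process satisfies $P\{|Z_t-Z_{t'}|\ge u\}\le2\exp[-\min(u^2/d_2(t,t')^2,\ u/d_1(t,t'))]$, then $M\sup|Z_t-Z_{t'}|\le C[\gamma_2(T,d_2)+\gamma_1(T,d_1)]$ (⁽¹⁰⁾, Theorem 1.2.7).
2. For $T\subset\mathbb R^n$, $\gamma_2(T,|\cdot|)\le CM\sup_{t\in T}\langle t,g\rangle$ (⁽¹⁰⁾, Theorem 2.1.1).
3. For $k\ge1$, the Euclidean unit ball is covered by $2^k$ sets of $\|\cdot\|$-diameter at most $C\ell/\sqrt k$. This is the dual Sudakov inequality of Pajor and Tomczak-Jaegermann (see ⁽¹¹⁾, Ch. 3). Its use for uniform approximation within a subspace goes back to ⁽¹²⁾.

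Let $T$ be the unit ball of the norm dual to $\|\cdot\|$, and let $Z_t=\langle t,\theta^*-M_q\theta^*\rangle$. By (2), the variable $\langle t,\alpha(\xi)\rangle$ has variance at most $A|t|^2$ and modulus at most $\|t\|/\rho$. Bernstein's inequality and fact 1 give

$$M_q\sup_TZ_t\le C\left(\sqrt{\frac AN}\,\gamma_2(T,|\cdot|)+\frac{\gamma_1(T,\|\cdot\|)}{N\rho}\right).$$

By fact 2, $\gamma_2(T,|\cdot|)\le C\ell$. It remains to show that

$$\gamma_1(T,\|\cdot\|)\le C\ell\,\gamma_2(T,|\cdot|).\tag{5}$$

Take partitions $\mathcal A_j$ that nearly attain $\gamma_2$, and let $\Delta$ denote Euclidean diameter. By fact 3, each $S\in\mathcal A_j$ splits into at most $2^{2^j}$ parts of $\|\cdot\|$-diameter at most $C\ell2^{-j/2}\Delta(S)$. This gives a partition $\mathcal B_j$ with at most $2^{2^{j+1}}$ cells. The common refinement of $\mathcal B_0,\dots,\mathcal B_j$ has at most $2^{2^{j+2}}$ cells, and we use it at level $j+2$.

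At levels 0 and 1 we leave $T$ undivided. Its $\|\cdot\|$-diameter is at most $2\ell\Delta(T)$, because Jensen's inequality gives $\|t\|\le\sqrt{\pi/2}\,\ell|t|$. The resulting sum is at most $C\ell\sum_j2^{j/2}\Delta(\mathcal A_j(t))$, which proves (5). ∎

*Proof of Theorem 1b.* We show that too accurate an estimate would solve an unrestricted Gaussian regression problem better than is possible. The proof combines a reduction by rejection sampling (compare ⁽¹³⁾), the successive shrinking of a confidence ball (compare ⁽¹⁴⁾), and the majority rule of ⁽¹⁵⁾.

Choose a smooth odd $2\pi$-periodic function $\sum_{k\ge1}b_k\sin ku$ equal to $u$ on $[-1,1]$. Let $K$ take the value $k\operatorname{sign}b_k$ with probability proportional to $|b_k|$. Then $MK^2<\infty$. For an independent standard normal $\zeta$,

$$M\sin(Ku+\zeta)=\kappa u\quad(|u|\le1),\qquad \kappa=e^{-1/2}\Big/\sum|b_k|<1.\tag{6}$$

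Replacing $\pi^*$ by a nearest point of $p+E_n$ at most doubles its error. Suppose, then, that $\varepsilon\le\kappa\rho$ and that an estimate $\hat\theta$ satisfies

$$P_{q_\theta}\{\|\hat\theta-\theta\|>\varepsilon/6\}\le1/4\quad\text{for all }\|\theta\|\le\varepsilon.\tag{7}$$

It suffices to deduce that $\varepsilon\ge c\ell/\sqrt N$.

Let $\theta$ now be an arbitrary vector in $\mathbb R^n$. A *series of level* $j$ consists of $200N$ independent triples $(x,K,Y)$, where $x$ has density $p$ and

$$Y=2^{-j}\langle v,\theta\rangle+\zeta,\qquad v=K\alpha(x)/\kappa,$$

with $x,K,\zeta$ independent.

Suppose we know a point $z$ with $\|\theta-z\|\le2^j\varepsilon$, and put $\theta'=2^{-j}(\theta-z)$. Retain $x$ with probability $\frac12[1+\sin(Y-2^{-j}\langle v,z\rangle)]$. By (2) and (6), the probability of retention given $x$ is exactly $\frac12[1+\langle\theta',\alpha(x)\rangle]$. Thus each point is retained with probability $1/2$, and the retained points are independent with density $q_{\theta'}$.

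By Chebyshev's inequality, at least $N$ points are retained with probability at least $0.99$. Apply $\hat\theta$ to the first $N$ of them, taking $\hat\theta=0$ if there are too few. By (7), the point $z+2^j\hat\theta$ lies within $\delta=2^j\varepsilon/6$ of $\theta$ with probability at least $2/3$.

Do this for $18(j+2)$ independent series of level $j$. Select an answer that lies within $2\delta$ of more than half of the answers, or any answer if there is none. If more than half are within $\delta$ of $\theta$, the selected answer is within $3\delta=2^{j-1}\varepsilon$ of $\theta$. By Hoeffding's inequality this fails with probability at most $e^{-j-2}$.

Start with $z=0$ and go through the levels $j=j_0,j_0-1,\dots,0$, each time taking the selected answer as the new $z$. We have $\sum_j e^{-j-2}<0.22$. So whenever $\|\theta\|\le2^{j_0}\varepsilon$, the final error is at most $\varepsilon/2$ with probability at least $0.78$.

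Now give $\theta$ the Gaussian distribution with mean zero and covariance $I/N$. For large $j_0$ the overall probability of success is at least $3/4$. Given all the series, $\theta$ is Gaussian with covariance $J^{-1}$, where

$$J=NI+\sum4^{-j}vv^T$$

and the sum is over all triples of all levels. Since $\sum_{j\ge0}18(j+2)4^{-j}=56$, we have $MJ\le C_1NI$ with $C_1$ absolute, whatever $j_0$ is.

By Anderson's lemma ⁽⁷⁾, among balls of a given radius the one centred at the mean has the greatest Gaussian measure. Hence, for $g$ independent of $J$,

$$P\{\|J^{-1/2}g\|\le\varepsilon/2\}\ge3/4.$$

So, with probability at least $1/2$, the conditional median of $\|J^{-1/2}g\|$ given $J$ is at most $\varepsilon/2$. The mean of the norm of a centred Gaussian vector is at most an absolute multiple of its median (⁽¹¹⁾, Ch. 3). Therefore, with probability at least $1/2$,

$$M_g\|J^{-1/2}g\|\le C\varepsilon.\tag{8}$$

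Finally, let $h$ be the gradient of the norm. It exists almost everywhere and has dual norm 1. The matrix $M[h(g)g^T]$ is the Hessian at zero of the convex function $y\mapsto M\|y+g\|$, and its trace is $\ell$. It therefore equals $\ell W$, with $W$ positive semidefinite and of trace 1. Jensen's inequality in an eigenbasis of $J$ gives

$$M_g\|J^{-1/2}g\|\ge M_g\langle h(g),J^{-1/2}g\rangle=\ell\operatorname{tr}(WJ^{-1/2})\ge\ell\,(\operatorname{tr}WJ)^{-1/2}.$$

By Markov's inequality, $\operatorname{tr}WJ\le3C_1N$ with probability at least $2/3$. Some $J$ satisfies both this and (8). Hence $\varepsilon\ge c\ell/\sqrt N$. ∎

**Corollary 1.** *Let $\Pi$ contain the ball (1). Suppose that $q\le Ap$ and $\|q-M_q\pi^*_{nN}\|\le A\rho$ for all $q\in\Pi$, and that $A^{-1}\le\ell/(\rho\sqrt N)\le A$. Then $R_N(\Pi)\asymp\rho$, and (3) attains this order. The constants depend only on $A$.*

We now eliminate $\ell$, so that only the dimension and the radius remain. Put

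$$\lambda_s(n)=\begin{cases}n,&1\le s\le2,\\ n^{1/2+1/s},&2<s<\infty,\\ \sqrt{n\ln(n+1)},&s=\infty.\end{cases}$$

**Theorem 2a.** *For any set $\Pi$ of densities, in the norm of $L_s$ with any positive weight,*

$$R_N(\Pi)\ge c_s\sup_n\ r_n(\Pi)\min\left(1,\lambda_s(n)/\sqrt N\right).\tag{9}$$

*With $\lambda_\infty$ in place of $\lambda_s$, this holds in every norm. In the unweighted norm of $L_1(\mu)$, moreover, $r_n(\Pi)\le3/\sqrt n$ and*

$$R_N(\Pi)\ge c\sup_n\ \min\left(r_n(\Pi),\ n^{3/4}\sqrt{r_n(\Pi)/N}\right).\tag{10}$$

**Theorem 2b.** *Consider unweighted $L_s$ on the line. For $1<s\le\infty$ and any $n$ and $\rho$, there is an $n$-dimensional ball of densities of radius $\rho$ such that, for all $N$,*

$$R_N(B)\le C_s\,\rho\min\left(1,\lambda_s(n)/\sqrt N\right).$$

*For $s=1$ and $\rho\le1/(2\sqrt n)$, there is one with $R_N(B)\le C\min(\rho,n^{3/4}\sqrt{\rho/N})$ for all $N$.*

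Thus, to estimate a density to within a small fixed fraction of the radius, one needs at least $cn^2$ observations in a Hilbert norm and at least $cn\ln n$ in any norm. Neither order can be increased.

*Proof of Theorem 2a.* By Theorem 1b, it is enough to bound $\ell$ from below for a ball (1). Let $F\subset\mathbb R^n$ have dimension $k$, and let $P_F$ be the orthogonal projection onto it. By (2),

$$k=M_p|P_F\alpha|^2,\qquad |P_F\alpha|\le\rho^{-1}\max_{t\in F,\,|t|=1}\|t\|.\tag{11}$$

So $F$ contains a Euclidean unit vector of norm at least $\rho\sqrt k$. As in the Dvoretzky–Rogers lemma, we choose in turn orthonormal vectors $e_n,\dots,e_1$ with $\|e_k\|\ge\rho\sqrt k$. Averaging over the signs of the $g_k$ gives

$$\ell=M\Big\|\sum g_ke_k\Big\|\ge M\max_k|g_k|\,\|e_k\|\ge c\rho\lambda_\infty(n).$$

For $s<\infty$ the space $L_s$ has cotype $m=\max(2,s)$, so that $M\|\sum g_ke_k\|\ge c_s(\sum\|e_k\|^m)^{1/m}$ (⁽¹¹⁾, Ch. 9). Hence $\ell\ge c_s\rho\lambda_s(n)$, which proves (9).

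In $L_1(\mu)$ we have $\|t\|=M_p|\langle t,\alpha\rangle|$. Put $L=M_p|\alpha|=\sqrt{\pi/2}\,\ell$. The quadratic form $Q(t)=M_p[\langle t,\alpha\rangle^2/|\alpha|]$ has trace $L$. Hence $Q(t)\le2L|t|^2/n$ on a subspace $F$ of dimension at least $n/2$. By the Cauchy–Schwarz inequality, $\|t\|^2\le LQ(t)\le2L^2|t|^2/n$ on $F$. Now (11) gives

$$\frac n2\le M_p|P_F\alpha|^2\le\frac L\rho\sqrt{\frac2n}\ M_p|\alpha|.$$

Thus $L^2\ge\rho(n/2)^{3/2}$, which proves (10). Since $L^2\le M_p|\alpha|^2=n$, it also gives $\rho\le3/\sqrt n$. ∎

*Proof of Theorem 2b.* By (4), it is enough to bound $\ell$ from above. Let $1\le s\le2$, and let $\chi_k$ be the Rademacher functions on $[0,1]$. For $0<w\le1$ and $V>0$, take $p=w/V$ on $[0,V]$ and $p=1-w$ on $[-1,0)$. Take $\varphi_k(x)=\sqrt w\,\chi_k(x/V)/V$ on $[0,V]$ and zero elsewhere.

The function $q_\theta$ is nonnegative for $|\theta|\le\sqrt{w/n}$. Khinchin's inequality gives $|\theta|/2\le\|\sum\theta_k\chi_k\|_s\le|\theta|$. We obtain a ball of densities with

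$$\rho=\frac{wV^{1/s-1}}{2\sqrt n},\qquad \ell\asymp\sqrt{wn}\,V^{1/s-1}.\tag{12}$$

For $s>1$, take $w=1$ and adjust $V$ to the prescribed radius; then $\ell\asymp\rho n$. For $s=1$, take $w=2\rho\sqrt n$; then $\ell\asymp n^{3/4}\sqrt\rho$.

For $s>2$, take $p=1/V$ on $[0,V]$ and divide this interval into $n$ equal parts. Let $\alpha_k$ equal $\sqrt n$ and $-\sqrt n$ on the two halves of the $k$-th part, and zero elsewhere. Then $\|\theta\|$ is proportional to the $l_s$-norm $|\theta|_s$. The set $|\theta|_s\le1/\sqrt n$ is a ball of densities of radius $\rho=V^{1/s-1}n^{-1/s}$. For this ball $\ell/\rho=\sqrt n\,M|g|_s\le C_s\lambda_s(n)$. ∎

The norms for which the order $n^2$ is compulsory can be described exactly. For an operator $U$ from a Euclidean space into a Banach space $\mathfrak X$, put $a_k(U)=\inf\{\|U|_F\|:\operatorname{codim}F<k\}$. The space $\mathfrak X$ has *weak cotype 2* ⁽¹⁶⁾ if $\sqrt k\,a_k(U)\le C_{\mathfrak X}M\|Ug\|$ for all $k$ and $U$.

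**Corollary 2.** *A Banach space $\mathfrak X$ has weak cotype 2 if and only if, for some $c_{\mathfrak X}>0$,*

$$R_N(B)\ge c_{\mathfrak X}\,\rho\min(1,n/\sqrt N)$$

*for all $N$ and all balls of densities (1) whose normed space $E_n$ is isometric to a subspace of $\mathfrak X$.*

*Proof.* By (4), the stated bound is equivalent to $\ell\ge c'_{\mathfrak X}\rho n$. By (11), the map $t\mapsto\sum t_k\varphi_k$ has $a_{\lceil n/2\rceil}\ge\rho\sqrt{n/2}$. So weak cotype 2 implies the bound.

Conversely, let $a_k(U)=1$. Choose functionals $y_1,\dots,y_k$ of norm at most 1 so that the vectors $U^*y_i$ span the greatest $k$-dimensional volume. Each $U^*y_i$ is then at distance at least 1 from the span of the others, so their inverse Gram matrix has trace at most $k$. Hence $\sum y_i(Ut)^2\ge|t|^2/2$ on a subspace $F$ of dimension $n\ge k/2$.

On the $2k$ points $(i,\pm)$ with the uniform probability measure, consider the functions $f_t(i,\pm)=\pm y_i(Ut)$, $t\in F$, with norm $\|f_t\|=\|Ut\|$. Together with the centre $p=1$ they form a ball of densities of radius 1. Since $\int f_t^2\,d\mu\ge|t|^2/(2k)$, comparison of Gaussian covariances gives $\ell\le\sqrt{2k}\,M\|Ug\|$. The bound $\ell\ge c'_{\mathfrak X}k/2$ now yields weak cotype 2. ∎

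In a Hilbert norm the information inequality, on which the argument of ⁽¹⁾ rests, also gives the constant.

**Proposition.** *Among all $n$-dimensional balls of densities of radius $\rho$ in Hilbert norms, the least minimax mean square error is, uniformly in $N$,*

$$\left(1+O(n^{-1/2})\right)\frac{\rho^2n^2}{n^2+N}.$$

*Proof.* Write the ball as $p(1+\langle\vartheta,b\rangle)$, $|\vartheta|\le1$, in coordinates where the norm is $\rho|\vartheta|$. Positivity gives $|b(x)|\le1$. The Fisher information matrix $\mathcal I(\vartheta)$ has trace $M_p[|b|^2/(1+\langle\vartheta,b\rangle)]$. (A bound on the trace of the information is used similarly in quantum estimation ⁽¹⁷⁾.)

Take the prior density $\omega\propto(1-|\vartheta|^2)^k$ with $k=1+\sqrt n$. By its symmetry and beta integrals,

$$M\operatorname{tr}\mathcal I\le M\frac1{1-\vartheta_1^2}=\frac{n+2k}{n+2k-1},\qquad \int\frac{|\nabla\omega|^2}{\omega}=\frac{kn(n+2k)}{k-1}.$$

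The lower bound follows from the van Trees inequality ⁽¹⁸⁾,

$$M|\hat\vartheta-\vartheta|^2\ge n^2\Big/\Big(N\,M\operatorname{tr}\mathcal I+\int|\nabla\omega|^2/\omega\Big).$$

For the upper bound, take the Rademacher example with $s=2$, $w=1$ and the full ball $|\theta|\le1/\sqrt n$, so that $\rho^2=1/(nV)$. Here $M|\theta^*-\theta|^2\le n/N$. Multiplying $\theta^*$ by $N/(N+n^2)$ gives mean square error at most $\rho^2n^2/(n^2+N)$. ∎

We return to infinite-dimensional sets, in unweighted $L_2$ on the line. Let $d_n(\Pi)$ be the Kolmogorov width. Fix $\beta>1/2$ and $\tau\le1$, and consider the conditions

$$d_n(\Pi)\asymp r_n(\Pi)\asymp n^{-\beta},\qquad\sup_{q\in\Pi}\|q\|_\infty<\infty,\qquad\sup_{q\in\Pi}\int_{q>0}q^\tau dx<\infty.\tag{13}$$

For $\tau=1$ the last condition is empty, and for $\tau=0$ it bounds the measure of the support. For negative $\tau$ it is an integral substitute for a lower bound on the density. Put

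$$\sigma_0=\min\left(1,\frac{2\beta-1}{2-\tau}\right).$$

From here on, constants may depend on $\Pi$, $\beta$ and $\tau$.

**Theorem 3a.** *Under (13),*

$$cN^{-\beta/(2\beta+1-\sigma_0)}\le R_N(\Pi)\le CN^{-\beta/(2\beta+1)}.$$

**Theorem 3b.** *For every $\sigma\in[0,\sigma_0]$ there is a set satisfying (13) with $R_N(\Pi)\asymp N^{-\beta/(2\beta+1-\sigma)}$. A projection estimate attains this order. For $\tau=1$ the set can be taken convex.*

Thus, when the densities are not bounded below, the widths no longer determine the order of the error. With no condition on the tails, its exponent ranges over exactly the interval from $\beta/(2\beta+1)$ to $\min(\beta,1)/2$. For supports of bounded measure the right end is $\min(1/2,\ 2\beta/(2\beta+3))$. As $\tau\to-\infty$ the interval shrinks to Chentsov's exponent.

*Proof of Theorem 3a.* The upper bound is that of ⁽¹⁾: a suitable projection estimate has mean square error at most $C(n^{-2\beta}+n/N)$.

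For the lower bound, take a ball (1) in $\Pi$ and let $\int_{p>0}p^\tau\le D$. Let $\psi_k$ be a basis of $E_n$ orthonormal in $L_2$, and let $G$ be its Gram matrix with weight $1/p$. The function $S=\sum\psi_k^2$ has integral $n$, and positivity gives $S\le p^2/\rho^2$. Separating the sets $\{p>u\}$ and $\{p\le u\}$, we get

$$\operatorname{tr}G=\int\frac Sp\le\frac nu+\frac{Du^{1-\tau}}{\rho^2}=\frac{2n}u\qquad\text{for }u=\left(\frac{n\rho^2}D\right)^{1/(2-\tau)}.$$

Hence $\ell^2\asymp\operatorname{tr}G^{-1}\ge n^2/\operatorname{tr}G\ge nu/2$. If $\sigma_0<1$, take $\rho\asymp n^{-\beta}$, so that $\ell^2\ge cn^{1-\sigma_0}$, and apply Theorem 1b with $n\asymp N^{1/(2\beta+1-\sigma_0)}$. If $\sigma_0=1$, apply it with $n=1$. ∎

*Proof of Theorem 3b.* For $j\ge1$ put

$$n_j=2^j,\qquad u_j=n_j^{-\sigma},\qquad V_j=\tfrac12n_j^{1-2\beta+2\sigma}.$$

Since $\sigma\le\sigma_0$, both $u_jV_j$ and $u_j^\tau V_j$ are at most $1/2$. Take disjoint intervals $\Delta_j$ of length $V_j$, and a further interval $\Delta_0$ of length 1.

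Let $B_j$ be the ball of radius $n_j^{-\beta}/4$ whose centre equals $u_j$ on $\Delta_j$ and $1-u_jV_j$ on $\Delta_0$, and whose subspace is spanned by $n_j$ Rademacher functions on $\Delta_j$. On $\Delta_j$ its elements differ from $u_j$ by at most $\frac14n_j^{-\beta}\sqrt{n_j/V_j}\le u_j/2$. So $\Pi=\bigcup B_j$ consists of densities and satisfies the last two conditions in (13). Also $r_n(\Pi)\ge cn^{-\beta}$.

Let $F_m$ be spanned by the subspaces of $B_1,\dots,B_m$ and the indicators of $\Delta_j$ for $0\le j\le2\beta m/(2\beta-1)$. Its dimension is at most $C2^m$. Since $u_j^2V_j=n_j^{1-2\beta}/2$, every $q\in\Pi$ lies within $C2^{-\beta m}$ of $F_m$. Together with $r_{n+1}\le d_n$, this proves the first condition in (13).

Let $S_m$ be the sum of the squares of an orthonormal basis of $F_m$. For $q\in B_j$, the integral $\int S_mq$ is at most $1+(n_j+1)u_j$ if $j\le m$, and at most $1+u_j$ otherwise. The unweighted projection estimate onto $F_m$ therefore has mean square error at most

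$$C\left(2^{-2\beta m}+2^{(1-\sigma)m}/N\right).$$

On $B_m$ we have $\ell^2\asymp n_mu_m=2^{(1-\sigma)m}$. For $2^m\asymp N^{1/(2\beta+1-\sigma)}$, Theorem 1b gives the matching lower bound. The bounds on the distance to $F_m$ and on $\int S_mq$ pass to the convex hull of $\Pi$, which proves the last assertion. ∎

The upper bound on the densities in (13) cannot simply be dropped (compare ⁽¹⁹⁾). In (12) take $s=2$ and $n=1$, and let $w\to0$ with $\rho$ fixed. The ball is a segment of fixed length, yet by (4) its minimax error stays of order $\rho$ for all $N\le1/w$. Finally, (4) gives the exact order for balls only. On a general set $\Pi$ the error may be larger than any of its inscribed balls reveals.
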